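\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\HL}{\mathcal H_L}
\newcommand{\HO}{\mathcal H_0}
\newcommand{\Dn}{D_{\mathbf n}}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\opn}{\mathrm{op}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{An Elementary Proof of the Coordinate Characterization\\ of Composed Trace Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multitask model composes a shared operator with a family of task heads. The weighted trace norm of the result is at most the operator norm of the first factor times the weighted trace norm of the second. Mohammadigohari showed that optimizing the coordinates of a finite-dimensional intermediate space closes the gap in this inequality. We give a simpler proof. One use of Cauchy--Schwarz reduces trace norms to lengths of vectors, and one Pythagorean identity supplies coordinates for injective and singular operators alike. The argument needs no polar decomposition, partial isometry or projection onto the kernel, and it assumes nothing about the trace norm beyond the definition. It proves the whole theorem, including the minimizer and an explicit approximating sequence. It also removes the restriction to finite dimension.
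\end{abstract}

\section{Introduction}\label{sec:intro}

In multitask learning, $T$ prediction problems use a common representation, and the trace norm is a standard measure of their joint complexity \citep{AEP2008,PontilMaurer2013}. Suppose that the task heads are the columns of a linear map $G:\mathbb R^T\to\HL$, and that composition with the representation is a bounded operator $K:\HL\to\HO$ between Hilbert spaces. The predictors are then the columns of $KG$. With $\Dn$ the diagonal matrix of task sample sizes, their weighted trace norm is $\norm{KG\Dn^{-1/2}}_*$.

Bounding the factors one at a time gives the separated bound $\norm{K}_{\opn}\norm{G\Dn^{-1/2}}_*$. This number depends on the coordinates of $\HL$: the pair $(KR^{-1},RG)$ defines the same predictors but generally a different bound. The main theorem of \citet[Theorem~1]{M2026} states that, for finite-dimensional $\HL$,
\begin{align*}
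\inf_{R\in\GL(\HL)}\norm{KR^{-1}}_{\opn}\norm{RG\Dn^{-1/2}}_*=\norm{KG\Dn^{-1/2}}_*.
\end{align*}
The original proof splits $\HL$ along $\ker K$ and follows singular values through the polar decomposition of $K$. We compare lengths of single vectors instead. The seminorm $\norm{Kh}$ is the decreasing limit of the Hilbert norms $(\norm{Kh}^2+\epsilon^2\norm h^2)^{1/2}$, and each of these has the form $\norm{Rh}$ with $R$ invertible. A trace norm is a minimum of sums of $T$ lengths, so the approximation passes from vectors to trace norms.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=1.35em,itemsep=.18em,topsep=.2em]
\item \textbf{A proof from the definition.} Each direction of the identity takes one displayed line, after a one-line lemma. A single construction gives both the minimizer and the approximating sequence.
\item \textbf{Intermediate spaces of any dimension.} The same lines prove the identity for every bounded operator between Hilbert spaces, whether or not its range is closed.
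\end{itemize}

Section~\ref{sec:related} credits the ingredients, and Section~\ref{sec:notation} fixes conventions. Section~\ref{sec:geometry} states the theorem and compares the two arguments. Appendix~\ref{app:proofs} contains the complete proof.

\section{Related work}\label{sec:related}

\paragraph{Trace-norm multitask learning.}
\citet{AEP2008} arrive at the trace norm by minimizing a sum of Euclidean lengths over orthonormal features. Their algorithm keeps a feature matrix invertible through the perturbation $(WW^\top+\epsilon I)^{1/2}$. Both devices have counterparts below. The weighting by sample sizes appears in \citet{PontilMaurer2013}.

\paragraph{Composition operators and coordinate changes.}
Generalization bounds built from norms of composition operators were developed by \citet{Hashimoto2024}, and for several tasks by \citet{MBD2026}. The closest work is \citet{M2026}, whose Appendix~A.1 is the only earlier proof of the identity that we know. The finite-dimensional statement, the minimizer $(K^*K)^{1/2}$ and the plan of perturbing it all come from that paper. We change the perturbation and the way it is analyzed. \citet{LindseyMenon2025} use the Kempf--Ness theorem to minimize a different objective, the sum of squared Frobenius norms, over the same kind of coordinate change.

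\paragraph{Orthonormal bases and regularized square roots.}
Neither of our two tools is new. Lemma~\ref{lem:basis} is a finite-dimensional case of a known formula for Schatten norms; see \citet[Theorem~B]{HKZ2013} with $p=1$. We include its proof. Contractions of the form $x(x^*x+\epsilon)^{-1/2}$ are a standard substitute for the polar decomposition in $C^*$-algebras; compare \citet[Section~1.4]{Pedersen1979}. Our contribution is the observation that these two tools prove the entire theorem.

\section{Notation and setting}\label{sec:notation}

All Hilbert spaces are real. Fix $T\ge1$ and $\Dn=\operatorname{diag}(n_1,\ldots,n_T)$ with every $n_t>0$. The group $\GL(\mathcal H)$ consists of the bounded operators on $\mathcal H$ with a bounded inverse. An operator $A$ is \emph{bounded below} if $\norm{Ah}\ge a\norm h$ for some $a>0$ and all $h$. On a finite-dimensional domain, this is the same as being injective.

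We use two textbook facts. A bounded positive-semidefinite operator has a positive-semidefinite square root. A bounded self-adjoint operator that is bounded below lies in $\GL(\mathcal H)$, since its range is closed and has trivial orthogonal complement.

For a linear map $A:\mathbb R^T\to\mathcal H$, let $|A|$ be the $T\times T$ matrix $(A^*A)^{1/2}$, so that $\norm{|A|v}=\norm{Av}$ for all $v$. By definition, $\norm A_*=\Tr|A|$. A \emph{singular basis} for $A$ is an orthonormal basis of $\mathbb R^T$ consisting of eigenvectors of the symmetric matrix $|A|$.

\section{Geometry of composed task predictors}\label{sec:geometry}

\subsection{Optimal intermediate coordinates}

\begin{theorem}[Coordinate characterization in any dimension]\label{thm:main}
Let $K:\HL\to\HO$ be a bounded operator between Hilbert spaces, and let $G:\mathbb R^T\to\HL$ be linear. For $R\in\GL(\HL)$ and $\epsilon\ge0$, put
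\begin{align*}
\Omega(R)=\norm{KR^{-1}}_{\opn}\norm{RG\Dn^{-1/2}}_*,
\qquad
R_\epsilon=(K^*K+\epsilon^2I)^{1/2}.
\end{align*}
Then $R_\epsilon\in\GL(\HL)$ for $\epsilon>0$, and
\begin{align}
\inf_{R\in\GL(\HL)}\Omega(R)=\lim_{\epsilon\downarrow0}\Omega(R_\epsilon)=\norm{KG\Dn^{-1/2}}_*.
\label{eq:main}
\end{align}
These coordinates suppress the kernel: $\norm{R_\epsilon h}=\epsilon\norm h$ for $h\in\ker K$. If $K$ is bounded below, in particular if $K$ is injective and $\HL$ is finite dimensional, then every positive multiple of $R_0=(K^*K)^{1/2}$ attains the infimum.
\end{theorem}

Appendix~\ref{app:coordinates} proves the theorem.

For finite-dimensional $\HL$, this contains every assertion of \citet[Theorem~1]{M2026}, with $(R_{1/j})_{j\ge1}$ as the explicit sequence. The phrase ``up to a positive scalar'' in that statement expresses the freedom to rescale. Minimizers need not be unique even after rescaling: for $K=I$ on $\mathbb R^2$, $T=n_1=1$ and $G=(1,0)^\top$, every $\operatorname{diag}(1,a)$ with $a\ge1$ is optimal.

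\subsection{Comparison with the earlier argument}

\paragraph{What is simpler?}
The earlier proof is already brief, and the saving lies in the constructions and facts that it calls on. Write $C=G\Dn^{-1/2}$. That proof introduces the polar decomposition $K=UR_0$ and the orthogonal projection $P_0$ onto $\ker K$, and it uses the coordinates $R=R_0+\epsilon P_0$. Table~\ref{tab:compare} lists its steps, each of which has its own justification. Here $U$ and $P_0$ do not occur, and every step follows from the inequality \eqref{eq:basis} and the identity \eqref{eq:pythagoras}.

\begin{table}[ht]
\centering\small
\caption{What each step relies on. The earlier proof takes the three trace-norm facts in the last three rows as known.}
\label{tab:compare}
\smallskip
\begin{tabular}{@{}p{0.22\linewidth}p{0.47\linewidth}p{0.24\linewidth}@{}}
\toprule
Step & \citet[Appendix~A.1]{M2026} & This paper\\
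\midrule
$R$ is invertible & Splitting along $\ker K$ in finite dimension & Read off \eqref{eq:pythagoras}\\
$\norm{KR^{-1}}_{\opn}\le1$ & Polar decomposition and $KR^{-1}=U(I-P_0)$ & Read off \eqref{eq:pythagoras}\\
Passing to the limit & Continuity of the trace norm & An error linear in $\epsilon$\\
Identifying the limit & $R_0C$ maps into the initial space of $U$, on which $U$ preserves singular values & Not needed\\
Lower bound & Ideal property of the trace norm & One line from \eqref{eq:basis}\\
\bottomrule
\end{tabular}
\end{table}

Lemma~\ref{lem:basis} serves to avoid quoting any such facts. A reader who grants the ideal property $\norm{XA}_*\le\norm X_{\opn}\norm A_*$ and the continuity of eigenvalues can omit it. Since \eqref{eq:pythagoras} gives $\norm{KR_\epsilon^{-1}}_{\opn}\le1$, the proof of \eqref{eq:main} then reads
\begin{align*}
\norm{KC}_*\le\inf_R\Omega(R)\le\Omega(R_\epsilon)\le\Tr\bigl[(C^*K^*KC+\epsilon^2C^*C)^{1/2}\bigr]\longrightarrow\norm{KC}_*.
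\end{align*}

\paragraph{Why does the dimension no longer matter?}
Adding $\epsilon P_0$ affects only the directions that $K$ annihilates. For the operator $Ke_j=e_j/j$ on $\ell^2$ there are none, so $R_0+\epsilon P_0=K$ has no bounded inverse for any $\epsilon$. Adding $\epsilon^2I$ under the square root gives a lower bound in all directions at once, without locating the kernel.

\section{Discussion and conclusion}

The coordinate characterization is a statement about the lengths of $T$ vectors, and it can be proved without decomposing the shared operator. As a result, it also holds for the bounded composition operators on Sobolev and Cameron--Martin spaces in \citet[Appendix~D]{M2026}, which the finite-dimensional statement does not cover. The infimum still ranges over the full group $\GL(\HL)$. We do not determine which of its elements a given network architecture can realize.

\section*{AI Disclosure}
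This paper, including its proofs, was written by Claude, an AI system.

\appendix

\section{Core proofs}\label{app:proofs}

\subsection{The trace norm as a sum of lengths}

\begin{lemma}[Orthonormal-basis bound]\label{lem:basis}
For every linear $A:\mathbb R^T\to\mathcal H$ and every orthonormal basis $(v_t)$ of $\mathbb R^T$,
\begin{align}
\norm A_*\le\sum_{t=1}^T\norm{Av_t},
\label{eq:basis}
\end{align}
with equality when $(v_t)$ is a singular basis for $A$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz,
$\Tr|A|=\sum_t\langle v_t,|A|v_t\rangle\le\sum_t\norm{|A|v_t}=\sum_t\norm{Av_t}$.
For a singular basis, each $|A|v_t$ is a nonnegative multiple of $v_t$, so equality holds.
\end{proof}

\subsection{Coordinate characterization}\label{app:coordinates}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $C=G\Dn^{-1/2}$. For $R\in\GL(\HL)$, Lemma~\ref{lem:basis} with a singular basis $(w_t)$ for $RC$ gives
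\begin{align}
\norm{KC}_*\le\sum_t\norm{KCw_t}\le\norm{KR^{-1}}_{\opn}\sum_t\norm{RCw_t}=\Omega(R).
\label{eq:lower}
\end{align}
For the other direction, the definition of $R_\epsilon$ yields
\begin{align}
\norm{R_\epsilon h}^2=\langle h,R_\epsilon^2h\rangle=\norm{Kh}^2+\epsilon^2\norm h^2
\qquad(h\in\HL),
\label{eq:pythagoras}
\end{align}
which includes the assertion about $\ker K$. For $\epsilon>0$, it shows that the self-adjoint operator $R_\epsilon$ is bounded below, hence invertible, and that $\norm{KR_\epsilon^{-1}}_{\opn}\le1$. It also gives $\norm{R_\epsilon h}\le\norm{Kh}+\epsilon\norm h$. Therefore, by Lemma~\ref{lem:basis} with a fixed singular basis $(v_t)$ for $KC$,
\begin{align}
\Omega(R_\epsilon)\le\norm{R_\epsilon C}_*\le\sum_t\norm{R_\epsilon Cv_t}\le\norm{KC}_*+\epsilon\sum_t\norm{Cv_t}.
\label{eq:upper}
\end{align}
Letting $\epsilon\downarrow0$ and using \eqref{eq:lower} proves \eqref{eq:main}. If $K$ is bounded below, then so is $R_0$ by \eqref{eq:pythagoras}, and \eqref{eq:upper} holds with $\epsilon=0$. Thus $R_0$ is a minimizer, as is $cR_0$ for every $c>0$, because $\Omega(cR)=\Omega(R)$.
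\end{proof}

\end{document}
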